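# On Planning One Scale at a Time: A Counting Proof for Steiner Tree Predesign

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Steiner tree predesign, a random set of clients must be connected using edges that cost λ times more once the clients are known. Immorlica, Karger, Minkoff and Mirrokni gave a deterministic 3-approximation for connecting independent clients to a root in an ultrametric. We reprove this theorem by counting, for each t, the purchased edges longer than t. The proof consists of two short lemmas and gives the factor 2. It applies to any distribution for which we can compute the probability that a ball contains a client. We also give self-contained proofs for general metrics, and for independent clients without a root.

## 1 Introduction

A network builder who does not yet know her customers has two ways to lose money. A link built today may never be used, and a link postponed until tomorrow costs λ times as much. For a single link the rule is clear: build it today if it will be needed with probability at least 1/λ. A network is harder, because the need for one link depends on which others exist.

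Immorlica, Karger, Minkoff and Mirrokni [8] studied this tradeoff for several problems. They do not name a main theorem. We take it to be their most substantial result, on Steiner trees with independent clients: a 3-approximation in ultrametrics, accompanied by an O(log n)-approximation in general n-point metrics. In this paper we show that in an ultrametric the single-link rule can be applied to balls, one distance scale at a time.

**1.1 Our Results.** Our rooted algorithms are deterministic. They run in polynomial time given the probability that each ball contains a client. These probabilities are easy to compute for independent clients or for an explicit list of scenarios.

**Ultrametrics.** We give a 2-approximation for the rooted problem (Theorem 3.1). This is the simplified proof, and it is complete by the end of Section 3.1.

**General metrics.** A similar rule gives a 14-approximation for the rooted problem (Theorem 3.2). This implies the O(log n) bound of [8, Theorem 6.2] without tree embeddings.

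**No root.** The analysis in [8] uses a root, although the problem statement there has none. To cover both readings, we treat unrooted instances with independent clients. We obtain a deterministic factor 3 in ultrametrics and a randomized constant factor in general metrics (Theorem 3.3).

**Vertex cover.** We also give a short proof of [8, Theorem 5.1], on unweighted vertex cover with independent, equally likely edges, with 6 in place of 6.3 (Theorem 4.1).

**1.2 Related work.** The ultrametric proof in [8] has four parts:

- a lemma on spanning trees of random vertex sets, whose proof is only sketched;
- a recursive construction of a spanning tree satisfying three invariants;
- a contraction argument;
- an exchange argument on the optimum.

We keep their idea of placing hubs in regions of probability 1/λ, and need none of these parts.

The simplest later approach we know is the boosted sampling of Gupta, Pál, Ravi and Sinha [7], which buys a tree on ⌊λ⌋ sampled scenarios. Its analysis combines a Steiner tree guarantee, strict cost shares and the symmetry of the samples. It gives 3.55 in general metrics and specializes to 2 in ultrametrics, so our ratio is not new. But it is randomized, whereas the ultrametric theorem of [8] is deterministic. Van Zuylen [12] derandomizes the method for independent clients by a further, LP-based argument. Our ultrametric proof is deterministic from the start. It uses no sampling, cost shares, linear programs or facts about minimum spanning trees. For general metrics we do not claim to improve on boosted sampling in length or in ratio; what we gain there is determinism. Unrooted instances with arbitrary distributions, which we do not treat, are handled in [3, 6].

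Several of our tools are borrowed. Measuring a tree by counting components at every scale is standard (see [2]). Gathering random clients at hubs goes back to Karger and Minkoff [9]. Section 3.2 uses the greedy selection by radii of Mettu and Plaxton [11] and the moats of [1, 4]. Its algorithm resembles the thresholded algorithm for robust Steiner tree in [5]. Section 3.3 uses standard Poissonization, and Section 4 uses Luby's local-minimum rule [10].

## 2 Preliminaries

**2.1 Formal Problem Statement.** We are given a finite metric space (V, d), a root r, a penalty λ > 0, and a random set S ⊆ V of *active* vertices. Edge uv has cost, or length, d(u,v). A weighted graph reduces to this form by contracting its free edges and taking shortest paths.

A *policy* buys a set A of *advance* edges, sees S, and buys a set $F_S$ of *late* edges, so that $A\cup F_S$ connects S to r. Its first stage costs c(A) and its second stage costs $\lambda\,\mathrm E[c(F_S)]$, where c denotes total length. OPT is the least possible sum of the two.

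Write $q(B)=\Pr[S\cap B\ne\emptyset]$. A set B is *heavy* if it contains r or if λq(B) ≥ 1. Otherwise it is *light*. Every superset of a heavy set is heavy.

**2.2 Costs by Scale.** For a given policy, let a(t) be the number of advance edges longer than t. Let b(t) be λ times the expected number of late edges longer than t. An edge of length ℓ is counted exactly when 0 ≤ t < ℓ, so the two stages cost

$$\int_0^\infty a(t)\,dt \qquad\text{and}\qquad \int_0^\infty b(t)\,dt. \tag{1}$$

## 3 Steiner Tree Predesign

**3.1 Algorithm for Ultrametric Case.** Suppose that d(u,v) ≤ max(d(u,w), d(w,v)) for all u, v, w. Then for each t ≥ 0, the relation d(u,v) ≤ t is an equivalence relation. We call its classes *t-balls*. They merge as t grows, so any two balls are nested or disjoint, and there are fewer than 2|V| distinct balls.

Imagine that each t-ball had a private unit link to the root, to be bought early or late by the single-link rule. The total price would be

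$$L(t)=\sum_{t\text{-balls }B\not\ni r}\min\{1,\lambda q(B)\}.$$

We show that every policy pays at least L(t) at scale t, and that each stage of the following algorithm pays at most L(t). To *attach* a vertex is to buy the edge joining it to a nearest vertex already connected to r. If it is already connected, nothing is bought.

```
HUBS
  Choose one vertex, called a hub, in each inclusion-minimal heavy ball.
  In advance:       attach the hubs, in any order.
  Once S is known:  attach the vertices of S, in any order.
```

The minimal heavy balls are disjoint, and {r} is one of them.

LEMMA 3.1. *Every policy satisfies a(t) + b(t) ≥ L(t).*

*Proof.* Shrink each t-ball to a node. The edges that join distinct nodes are those longer than t. Consider the components that A forms on these nodes, and name one *leader* ball in each component not containing r.

A component with m nodes has at least m − 1 edges. Hence a(t) is at least the number of balls that neither contain r nor are leaders.

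If S meets j leaders, then j different components must be joined to the component of r. This takes at least j late edges longer than t. Hence b(t) is at least the sum of λq(B) over the leaders.

So each ball B not containing r contributes either 1 or λq(B). ∎

LEMMA 3.2. *HUBS satisfies a(t) ≤ L(t) and b(t) ≤ L(t).*

*Proof.* A vertex is attached by an edge longer than t exactly when its t-ball has no connected vertex yet. Therefore

$$a(t)=\#\{t\text{-balls }B\not\ni r\text{ with a hub}\},\qquad b(t)=\sum_{t\text{-balls }B\text{ with no hub}}\lambda q(B). \tag{2}$$

Every heavy ball contains a hub. So the balls in the second sum are light, and b(t) ≤ L(t).

Now take a ball B counted by a(t). If B is heavy, charge it to its own term of L(t), which is 1. If B is light, it lies strictly inside the minimal heavy ball M from which its hub was chosen, and r ∉ M. By minimality, M is a union of light t-balls. By the union bound, their terms of L(t) add up to at least λq(M) ≥ 1. Charge B to these terms. Since M contains only one hub, no term is charged twice. ∎

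THEOREM 3.1. *For rooted predesign in an ultrametric, under any distribution, each stage of HUBS costs at most OPT. Hence HUBS is a 2-approximation.*

*Proof.* By (1) and Lemma 3.2, each stage costs at most $\int_0^\infty L(t)\,dt$. By (1) and Lemma 3.1, this integral is at most OPT. ∎

**3.2 General Metrics.** Balls may now overlap, so we select the hubs greedily. For the analysis, regard each edge as a segment, and extend d to points inside edges by shortest paths. For a point x, let τ(x) be the least radius at which the closed ball around x is heavy. The definition gives

$$\tau(x)\le d(x,r),\qquad |\tau(x)-\tau(y)|\le d(x,y),\qquad \Pr[d(x,S)<\tau(x)]<1/\lambda. \tag{3}$$

```
METRIC-HUBS
  Start with H = {r}. Scan the vertices v by nondecreasing τ(v),
    adding v to H whenever d(v,H) > 4τ(v).
  In advance:       buy a minimum spanning tree T of H.
  Once S is known:  buy a minimum spanning tree of S ∪ H with H contracted.
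```

Every vertex v ends with d(v,H) ≤ 4τ(v). Distinct hubs h, h′ ∈ H satisfy d(h,h′) > 4 max(τ(h), τ(h′)). In the next two proofs, $(A,F_S)$ is an optimal policy.

LEMMA 3.3. *The first stage costs at most 4·OPT.*

*Proof.* Let $f(x)=\min_{h\in H}(d(x,h)-\tau(h))$ and fix s > 0. Join two hubs if their distance is at most 4s, and call the resulting components *groups*. By Kruskal's algorithm, the number m(s) of groups not containing r equals the number of edges of T longer than 4s. Thus $c(T)=4\int_0^\infty m(s)\,ds$.

For a group K, let $U_K$ be the union of the closed balls of radius τ(h) + s around its hubs h. If the balls around distinct hubs h and h′ meet, then d(h,h′) ≤ d(h,h′)/2 + 2s, so the two hubs are in the same group. The sets $U_K$ are therefore disjoint.

Let K be a group not containing r. Then $U_K$ is heavy and avoids r, so S meets it with probability at least 1/λ. A path from $U_K$ to r leaves $U_K$ at a point where f = s. So either A contains such a point of $U_K$, or $F_S$ contains one with probability at least 1/λ. Summing over the groups,

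$$m(s)\le |A\cap f^{-1}(s)|+\lambda\,\mathrm E\,|F_S\cap f^{-1}(s)|.$$

Along any edge e, the function f is piecewise linear with slopes ±1, so $\int_0^\infty|e\cap f^{-1}(s)|\,ds\le c(e)$. Integrating over s gives c(T) ≤ 4·OPT. ∎

LEMMA 3.4. *The second stage costs at most 10·OPT.*

*Proof.* For each v ∈ S, take a simple path from v to r in $A\cup F_S$. Let $P_v$ be its initial piece of length τ(v)/2, which exists by (3). Let P be the union of these pieces.

Every point x of $P_v$ other than its far end satisfies d(x,S) < τ(v)/2 < τ(x). By (3), a fixed point x of A satisfies d(x,S) < τ(x) with probability below 1/λ. Hence

$$\mathrm E[c(P)]\le c(A)/\lambda+\mathrm E[c(F_S)]=\mathrm{OPT}/\lambda.$$

Consider a component C of P. Walking around a spanning tree of C and taking shortcuts links its active vertices at cost at most 2c(C). Any one of them, v, can be joined to H at cost at most $4\tau(v)=8c(P_v)\le 8c(C)$. So the algorithm's late edges have total length at most 10c(P). ∎

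Adding the two bounds gives the following.

THEOREM 3.2. *For rooted predesign in any metric, under any distribution, METRIC-HUBS is a 14-approximation.*

**3.3 Removing the Root.** In the unrooted problem, the active vertices need only be connected to each other. Assume that each vertex v is active independently with probability $p_v$. A vertex with $p_v=1$ can serve as a root, so assume that all $p_v<1$ and that they are not all zero.

Put $w_v=-\ln(1-p_v)$ and $W=\sum_v w_v$. Let R be a random vertex, independent of S, with $\Pr[R=v]=w_v/W$. Let S° = S if |S| ≥ 2, and S° = ∅ otherwise. Let $I_r$ be the rooted instance with root r, active set S° and penalty λ/2.

LEMMA 3.5. *$\mathrm E[\mathrm{OPT}(I_R)]$ is at most the unrooted optimum.*

*Proof.* Generate S as $\{X_1,\dots,X_N\}$, where N is Poisson with mean W, the $X_i$ are distributed as R, and $R,N,X_1,X_2,\dots$ are independent. The multiplicities of the vertices are independent Poisson variables with means $w_v$, so S has the correct distribution. When N ≥ 2, set

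$$S_1=\{R,X_2,X_3,\dots,X_N\},\qquad S_2=\{X_1,R,X_3,\dots,X_N\}.$$

Given N, each of these sets is distributed as S.

Let $(A,F_S)$ be an optimal unrooted policy. Buy A in advance, and buy $F_{S_1}\cup F_{S_2}$ late if N ≥ 2. This connects S° to R. With penalty λ/2, the expected cost is at most $c(A)+\lambda\,\mathrm E[c(F_S)]$. Replacing the late edges by the cheapest completion for (R, S°) costs no more, and gives a policy for $I_r$ for each value r of R. ∎

THEOREM 3.3. *Unrooted predesign with independent clients has a deterministic 3-approximation in ultrametrics. In general metrics it has a randomized approximation with expected ratio 24 + ε, for any fixed ε > 0.*

*Proof.* Our algorithms can be run on $I_r$, because S° meets B with probability $q(B)-\sum_{v\in B}\Pr[S=\{v\}]$. Any policy for $I_r$ is feasible for the unrooted problem, where its second stage costs twice as much.

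In an ultrametric, HUBS therefore costs at most $(1+2)\,\mathrm{OPT}(I_r)$. Compute its cost for every r from (1) and (2), whose integrands are step functions, and keep the cheapest. Lemma 3.5 gives the factor 3.

In a general metric, METRIC-HUBS costs at most $(4+20)\,\mathrm{OPT}(I_r)$. Take r = R and apply Lemma 3.5. The ε allows for drawing R with finite precision. ∎

## 4 Vertex Cover with preplanning

Here each edge of a graph is active independently with probability p ∈ (0,1), and the active edges must be covered. A vertex costs 1 in advance and λ > 1 later.

The algorithm of [8] sets $k=\lceil\log_{1-p}(1-1/\lambda)\rceil$ and takes a maximal edge set M with all degrees at most k. In advance it buys the set T of vertices of degree exactly k in M. Later it buys a 2-approximate cover of the remaining active edges.

THEOREM 4.1. *This algorithm is a 6-approximation.*

*Proof.* Let N be any random set of active edges that touches each vertex with probability at most ρ, where ρ ≥ 1/λ. It is covered by the optimum's late vertices together with those of the optimum's advance vertices that it touches. So its minimum cover size satisfies

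$$\mathrm E[\mathrm{vc}(N)]\le\rho\cdot\mathrm{OPT}. \tag{4}$$

By maximality, the edges not covered by T lie in M, and at most k − 1 of them meet any vertex. The active ones therefore touch a given vertex with probability at most $1-(1-p)^{k-1}<1/\lambda$. By (4) with ρ = 1/λ, the second stage costs at most 2·OPT.

For the first stage, give the edges independent uniform labels in [0,1], an edge being active when its label is at most p. Let N consist of the active edges of M whose labels are smaller than those of all adjacent edges of M. Then N is a matching, and it touches each vertex with probability at most $\rho:=1-(1-p)^k$, which is at least 1/λ. Each edge of M lies in N with probability at least

$$\int_0^p(1-x)^{2k-2}\,dx=\frac{1-(1-p)^{2k-1}}{2k-1}\ge\frac{\rho}{2k}.$$

Since vc(N) = |N|, inequality (4) gives |M| ≤ 2k·OPT. Hence |T| ≤ 2|M|/k ≤ 4·OPT. ∎

## 5 Conclusions and Open Problems

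In a rooted ultrametric, the single quantity L(t) bounds every policy from below and each stage of HUBS from above. The predesign theorem follows by integrating it.

We leave two questions. How far can the factor 14 be lowered by an algorithm that sees only the probabilities of balls? And is there an equally short counting proof for unrooted instances with correlated clients, where Lemma 3.5 does not apply?

## References

[1] A. Agrawal, P. Klein, and R. Ravi. When trees collide: an approximation algorithm for the generalized Steiner problem on networks. *SIAM J. Computing*, 24(3), 1995.

[2] B. Chazelle, R. Rubinfeld, and L. Trevisan. Approximating the minimum spanning tree weight in sublinear time. *SIAM J. Computing*, 34(6), 2005.

[3] L. Fleischer, J. Könemann, S. Leonardi, and G. Schäfer. Simple cost sharing schemes for multicommodity rent-or-buy and stochastic Steiner tree. In *Proc. STOC*, 2006.

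[4] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Computing*, 24(2), 1995.

[5] A. Gupta, V. Nagarajan, and R. Ravi. Thresholded covering algorithms for robust and max-min optimization. In *Proc. ICALP*, 2010. arXiv:0912.1045.

[6] A. Gupta and M. Pál. Stochastic Steiner trees without a root. In *Proc. ICALP*, 2005.

[7] A. Gupta, M. Pál, R. Ravi, and A. Sinha. Boosted sampling: approximation algorithms for stochastic optimization. In *Proc. STOC*, pages 417–426, 2004.

[8] N. Immorlica, D. Karger, M. Minkoff, and V. S. Mirrokni. On the costs and benefits of procrastination: approximation algorithms for stochastic combinatorial optimization problems. In *Proc. SODA*, 2004.

[9] D. R. Karger and M. Minkoff. Building Steiner trees with incomplete global knowledge. In *Proc. FOCS*, 2000.

[10] M. Luby. A simple parallel algorithm for the maximal independent set problem. *SIAM J. Computing*, 15(4), 1986.

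[11] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Computing*, 32(3), 2003.

[12] A. van Zuylen. Deterministic sampling algorithms for network design. *Algorithmica*, 60(1), 2011.
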